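# Nondifferentiability at points of minimum for families of minimax problems: a deformation theorem and its sharp limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Zaslavski proved that for most coercive problems $\max\{f,g\}\to\min$ with $f,g\in C^1(\mathbb R^n)$, the objective function has a kink at every minimizer where $f=g$. We study how far this extends to families of problems. In the $C^1$ metric, one continuous deformation removes all exceptional problems and preserves the existence of a minimizer with $f=g$. For compact $C^{1,\beta}$ families and perturbations of $C^{1,\alpha}$ norm $\varepsilon$, where $0<\alpha<\beta\le1$, the largest kink that can be guaranteed in the worst case has order exactly $\varepsilon^{\beta/(\beta-\alpha)}$. For $\alpha=\beta$ we construct families from which no small perturbation removes the exceptional problems. We also show that in a generic $C^1$ family with finitely many functions and parameters, all local minimizers are nondegenerate to first order, for every parameter value. For $k\le n$, this property forces $k+1$ simultaneous global minimizers near a certain strictly convex $k$-parameter family.

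**Keywords** Minimax problem · Generic property · Homotopy negligible set · Parametric optimization

**Mathematics Subject Classification** 49J35 · 54E52 · 90C31

## 1 Introduction

A maximum of smooth functions is usually expected to be nonsmooth at a minimizer where several of them are active. Answering a question of Rubinov, Zaslavski [14] justified this expectation for the problems
$$\max\{f(x),g(x)\}\to\min,\quad x\in\mathbb R^n,$$
with $C^1$ data: the exceptions form a closed nowhere dense set. The cases $n=1$ and $f$ convex had been treated in [12,13]. For generic nondegeneracy of single problems with smoother or semialgebraic data see [3,10].

A nowhere dense set may still be unavoidable in families, and this is the usual situation in smooth parametric optimization. Degenerate critical points persist in generic smooth one-parameter families [9], and so do failures of constraint qualifications in four-parameter families [5]. Regularity is therefore sought for almost every parameter value, as in [8]. In this paper we ask when the conclusion of [14] can be obtained for *every* parameter value, and at what cost.

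Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product. Let $B(x,r)$ be the closed ball with center $x$ and radius $r$, and put $B(r)=B(0,r)$. For a $C^1$ function $h$ and $0<\alpha\le1$ put
$$\|h\|_1=\sup_x\max\{|h(x)|,|\nabla h(x)|\},\qquad \|h\|_{1,\alpha}=\max\Big\{\|h\|_1,\ \sup_{x\ne y}\frac{|\nabla h(x)-\nabla h(y)|}{|x-y|^\alpha}\Big\}.$$
For a tuple of functions we take the maximum over the components.

As in [14], $\mathcal M$ is the set of pairs $\xi=(f,g)$ of $C^1$ functions such that $\max\{f,g\}(x)\to\infty$ as $|x|\to\infty$. It carries the complete metric
$$d(\xi,\eta)=\|\xi-\eta\|_1(1+\|\xi-\eta\|_1)^{-1},\tag{1.1}$$
where $\infty/\infty=1$. A *tie minimizer* of $\xi$ is a point $x$ with $f(x)=g(x)=\inf\max\{f,g\}$. Let $\mathcal M_0$ be the set of pairs that have one. Define the size of the kink by
$$\kappa(\xi)=\min\{|\nabla f(x)-\nabla g(x)|:\ x\text{ is a tie minimizer of }\xi\},$$
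with $\kappa=\infty$ outside $\mathcal M_0$, and set $G=\{\xi\in\mathcal M:\kappa(\xi)=0\}$. The theorem of [14] states that $G$ is closed and nowhere dense both in $\mathcal M$ and in $\mathcal M_0$.

Our first result removes $G$ from all families at once.

**Theorem 1.1** *There are an absolute constant $c_0>0$ and a continuous map $H:[0,1]\times\mathcal M\to\mathcal M$ such that, for all $\varepsilon$ and $\xi$,*
$$\|H(\varepsilon,\xi)-\xi\|_1\le\varepsilon,\qquad \kappa(H(\varepsilon,\xi))\ge c_0\varepsilon,\qquad H(\varepsilon,\mathcal M_0)\subset\mathcal M_0.$$

Thus $G$ is homotopy negligible (cf. [11]) in both spaces. In particular, the inclusions $\mathcal M\setminus G\subset\mathcal M$ and $\mathcal M_0\setminus G\subset\mathcal M_0$ are homotopy equivalences, with homotopy inverse $H(1,\cdot)$.

By a *family* in $\mathcal M$ we mean a continuous map $t\mapsto\xi_t$ from a compact metric space $T$ to $\mathcal M$. It *has $k$ parameters* if $T$ is a compact convex subset of $\mathbb R^k$. It is *of class $C^{1,\beta}$* if the gradients of both components are $\beta$-Hölder on each ball, uniformly in $t$.

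**Theorem 1.2** *Let $0<\alpha<\beta\le1$ and let $\xi_t$ be a family of class $C^{1,\beta}$. There is $c>0$ such that for each $\varepsilon\in(0,1]$ some family $\eta_t$ satisfies*
$$\|\eta_t-\xi_t\|_{1,\alpha}\le\varepsilon,\qquad\kappa(\eta_t)\ge c\,\varepsilon^{\beta/(\beta-\alpha)}\qquad\text{for all }t,$$
*and $\eta_t\in\mathcal M_0$ whenever $\xi_t\in\mathcal M_0$.*

The next theorem shows that the exponent and the condition $\alpha<\beta$ cannot be improved. The perturbed problem constructed in [14] also has a unique minimizer, and part (c) shows that this feature cannot be retained.

**Theorem 1.3** *Let $0<\beta\le1$ and let $X$ be $\mathcal M$ or $\mathcal M_0$. If $X=\mathcal M_0$, put $k=2n$ for $\beta<1$ and $k=n$ for $\beta=1$. If $X=\mathcal M$, increase $k$ by one. There is a $k$-parameter family $\xi_t\in X$ of class $C^{1,\beta}$ such that the following assertions hold for every $\varepsilon\in(0,10^{-3}]$ and every family $\eta_t\in X$ with the same parameter set.*

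*(a) If $0<\alpha<\beta$ and $\sup_t\|\eta_t-\xi_t\|_{1,\alpha}\le\varepsilon$, then $\kappa(\eta_t)\le12\,\varepsilon^{\beta/(\beta-\alpha)}$ for some $t$.*

*(b) If $\sup_t\|\eta_t-\xi_t\|_{1,\beta}\le\varepsilon$, then $\eta_t\in G$ for some $t$.*

*(c) If $\beta=1$, $\sup_t\|\eta_t-\xi_t\|_1\le\varepsilon$ and every $\eta_t$ has a unique minimizer, then $\eta_t\in G$ for some $t$.*

So far the perturbations depend only continuously on $t$. We now control their derivatives in $t$ as well, and we allow more functions and local minimizers. Let $\mathcal F=C^1(\mathbb R^k\times\mathbb R^n,\mathbb R^m)$, with the complete metric (1.1), where gradients are taken in all the variables $(t,x)$. For $f\in\mathcal F$ put
$$F=\max_if_i,\qquad I(t,x)=\{i:f_i(t,x)=F(t,x)\},\qquad\partial F(t,x)=\operatorname{conv}\{\nabla_xf_i(t,x):i\in I(t,x)\}.$$
A local minimizer $x$ of $F(t,\cdot)$ satisfies $0\in\partial F(t,x)$ [1]. We call it *regular* if
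$$\dim\partial F(t,x)=\min\{|I(t,x)|-1,\ n\}\quad\text{and}\quad0\in\operatorname{ri}\partial F(t,x),\tag{1.2}$$
where ri denotes the relative interior. Thus the subdifferential has the largest possible dimension, and $F(t,\cdot)$ is not differentiable at $x$ if two or more functions are active. For $m\le n+1$, (1.2) means that the active gradients are affinely independent and all their multipliers are positive.

**Theorem 1.4** *Let $k,m,n\ge1$. The maps $f\in\mathcal F$ such that, for every $t\in\mathbb R^k$, all local minimizers of $F(t,\cdot)$ are regular form a dense $G_\delta$ subset of $\mathcal F$.*

*Moreover, let $f\in\mathcal F$ be of class $C^2$, let $0<\alpha<1$, and let $K\subset\mathbb R^{k+n}$ be compact. Then a perturbation of $f$ with arbitrarily small norm $\|\cdot\|_{1,\alpha}$ makes all local minimizers $x$ with $(t,x)\in K$ regular.*

The second assertion fails for $\alpha=1$, $m=2$, $k=n+1$. This follows from Theorem 1.3(b), whose family is jointly smooth when $\beta=1$. Our last result shows that regularity can force many simultaneous solutions.

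**Theorem 1.5** *Let $1\le k\le n$, $m=k+1$ and*
$$f_i(t,x)=|x|^2+x_i+t_i\quad(1\le i\le k),\qquad f_m(t,x)=|x|^2.$$
*Suppose that $g\in\mathcal F$, $\|g-f\|_1\le(8k)^{-1}$, and all global minimizers of $\max_ig_i(t,\cdot)$, $t\in[-1,1]^k$, are regular. Then for some $t\in[-1,1]^k$ there are at least $k+1$ global minimizers.*

The device of creating a kink by adding opposite cut-off linear terms to $f$ and $g$ comes from [14]. The idea that stable singularities may be removed by perturbations that are small only in a weaker topology is familiar from differential topology [4,7]. We use no results from those two papers.

## 2 Proofs of Theorems 1.1 and 1.2

We write a maximum of two functions as $F=u+|w|$ and first work at unit scale. Near selected points of a fixed net we perturb in three stages. We raise $u$, then tilt $w$, and finally lower $u$ on a smaller ball. Each stage begins only when the preceding one is complete.

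Fix a maximal set $Z\subset\mathbb R^n$ whose points are at mutual distances at least $3$. Every point of $\mathbb R^n$ is within distance $3$ of $Z$. Fix a radial function $\phi\in C^\infty(\mathbb R^n,[0,1])$, supported in the open unit ball, with $\phi=1$ on $B(1/2)$ and $|\nabla\phi|\le3$. We use the same radial profile for all $n$. Put $A=1000$.

Given $u,w\in C^1(\mathbb R^n)$ and $R>0$, define for $z\in Z$ and $j=1,2,3$
$$\theta_z=\max\Big\{|\nabla w(z)|-\frac{|w(z)|}2,\ \frac{|w(z)|+|\nabla u(z)|}{50},\ |z|-R-3\Big\},$$
$$a_{z,j}=\min\{1,\max\{0,9-j-\theta_z\}\}.$$
Then $a_{z,1}>0$ exactly when $\theta_z<8$. If $a_{z,j+1}>0$, then $a_{z,j}=1$. If $\theta_z\le5$, all three coefficients equal $1$. Set
$$\begin{aligned}\tilde u(x)&=u(x)+A\sum_{z\in Z}\big[2a_{z,1}\phi(x-z)-3a_{z,3}\phi(4(x-z))\big],\\ \tilde w(x)&=w(x)+40A\sum_{z\in Z}a_{z,2}\,(x_1-z_1)\,\phi(2(x-z)),\end{aligned}\tag{2.1}$$
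and $\tilde F=\tilde u+|\tilde w|$. Only points with $|z|<R+11$ contribute to these sums.

**Proposition 2.1** *Assume that $F$ is coercive, that all minimizers of $F$ and $\tilde F$ lie in $B(R)$, and that*
$$|\nabla u(x)-\nabla u(y)|\le1,\quad|\nabla w(x)-\nabla w(y)|\le1\quad\text{for }x,y\in B(R+12),\ |x-y|\le8.\tag{2.2}$$

*(i) If $x$ minimizes $\tilde F$ and $\tilde w(x)=0$, then $|\nabla\tilde w(x)|>18$.*

*(ii) If $w$ vanishes at some minimizer of $F$, then $\tilde w$ vanishes at some minimizer of $\tilde F$.*

*Proof* If $\theta_z<8$, then $|w(z)|+|\nabla u(z)|<400$ and $|\nabla w(z)|<208$. By (2.2),
$$|w|,\ |\nabla u|,\ |\nabla w|<A\quad\text{on }B(z,1).\tag{2.3}$$
Let $U_j$ be the union of the balls $B(z,2^{1-j})$ with $a_{z,j}>0$. These sets are closed, and $U_3\subset U_2\subset U_1$. We establish four properties.

(P1) *Outside $U_2$ we have $\tilde w=w$ and $\tilde F\ge F$. Outside $U_1$ we also have $\tilde F=F$.*

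This is immediate from (2.1).

(P2) *No point of $U_2\setminus U_3$ minimizes $\tilde F$.*

Let $x\in B(z,1/2)\setminus U_3$ with $a_{z,2}>0$. Then $\tilde F(x)\ge\tilde u(x)=u(x)+2A$. Choose $y$ with $|y-z|=1$ and $|y-x|\le1$. By (2.3), $\tilde F(y)=F(y)<u(x)+2A$.

(P3) *If $x\in U_3$ minimizes $\tilde F$, then $\tilde w(x)=0$ and $|\nabla\tilde w(x)|>39A$.*

Here $x\in B(z,1/4)$ with $a_{z,1}=a_{z,2}=1$. By (2.1) and (2.3), $|\nabla\tilde u(x)|<37A$ and $|\nabla\tilde w(x)|>39A$. Hence neither $\tilde u+\tilde w$ nor $\tilde u-\tilde w$ has a critical point at $x$. This forces $\tilde w(x)=0$.

(P4) *If $x\in B(R)$, $w(x)=0$ and $|\nabla w(x)|\le18$, then $\inf\tilde F<F(x)$.*

There are two cases. Suppose first that $|\nabla u(x)|>60$. Choose a point $y$ within distance $1$ of $x-2\nabla u(x)/|\nabla u(x)|$ that lies in none of the open unit balls centered in $Z$. Then $|y-x|\le3$ and $\langle\nabla u(x),y-x\rangle<-60$. By (2.2),
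$$\tilde F(y)=u(y)+|w(y)|<u(x)-60+3+3\cdot19=F(x).$$

Suppose now that $|\nabla u(x)|\le60$. Write $\nabla w(x)=se$ with $|e|=1$ and $0\le s\le18$, and choose $z\in Z\cap B(x+5e,3)$. Then $|z-x|\le8$ and $\langle e,z-x\rangle\ge2$. By (2.2),
$$w(z)\ge2s-8,\qquad|\nabla w(z)|\le s+1,\qquad|w(z)|\le152,\qquad|\nabla u(z)|\le61.$$
Therefore $\theta_z\le5$, and
$$\tilde F(z)=F(z)-A\le F(x)+8\cdot61+152-A<F(x).$$
This proves (P4).

To prove (i), suppose that $x$ minimizes $\tilde F$, $\tilde w(x)=0$ and $|\nabla\tilde w(x)|\le18$. By (P2) and (P3), $x\notin U_2$. Then (P1) and (P4) give $\inf\tilde F<F(x)\le\tilde F(x)$, a contradiction.

To prove (ii), let $x$ minimize $F$, with $w(x)=0$. If $\tilde F$ has a minimizer in $U_3$, we apply (P3). Otherwise (P1) and (P2) give $\inf\tilde F\ge F(x)$, so $|\nabla w(x)|>18$ by (P4).

We claim that then $x\notin U_1$. Indeed, if $x\in B(z,1)$ with $\theta_z<8$, then $|w(z)|\le|\nabla w(z)|+1$ by (2.2). Hence
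$$|\nabla w(z)|<8+\tfrac12(|\nabla w(z)|+1).$$
This yields $|\nabla w(z)|<17$ and $|\nabla w(x)|<18$, a contradiction. By (P1), $\tilde w(x)=0$ and $\tilde F(x)=F(x)\le\inf\tilde F$. Proposition 2.1 is proved. ∎

We now rescale. Let $\xi=(f,g)\in\mathcal M$, $\sigma>0$, $0<\rho\le1$ and $R>0$. Apply (2.1), with $R/\rho$ in place of $R$, to
$$u(y)=\frac{(f+g)(\rho y)}{2\sigma\rho},\qquad w(y)=\frac{(f-g)(\rho y)}{2\sigma\rho},$$
and define
$$P(\xi,\sigma,\rho,R)(x)=\sigma\rho\,\big(\tilde u+\tilde w,\ \tilde u-\tilde w\big)(x/\rho).$$
The difference $h=P(\xi,\sigma,\rho,R)-\xi$ is smooth and compactly supported. Since the balls $B(z,1)$ are disjoint, there is an absolute constant $C\ge1$ such that each component of $h$ satisfies
$$\sup|D^jh|\le C\sigma\rho^{1-j},\qquad j=0,1,2,\tag{2.4}$$
where the Hessian is measured in the operator norm. The map $P$ is continuous into $\mathcal M$ in all its arguments. Indeed, the coefficients $a_{z,j}$ are continuous, and locally only finitely many of them are nonzero.

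Suppose that $C\sigma\le1$ and
$$\max\{f,g\}>\inf\max\{f,g\}+2\quad\text{outside }B(R),\tag{2.5}$$
$$|\nabla f(x)-\nabla f(y)|\le\sigma,\quad|\nabla g(x)-\nabla g(y)|\le\sigma\quad\text{for }x,y\in B(R+12),\ |x-y|\le8\rho.\tag{2.6}$$
By (2.4) and (2.5), the minimizers of the original and perturbed problems lie in $B(R)$. Proposition 2.1 applies and gives
$$\kappa(P(\xi,\sigma,\rho,R))\ge36\sigma,\qquad P(\xi,\sigma,\rho,R)\in\mathcal M_0\ \text{ if }\ \xi\in\mathcal M_0.\tag{2.7}$$

*Proof of Theorem 1.1* Each pair has a neighborhood on which (2.5) holds with a constant $R$, and (2.5) is preserved when $R$ increases. A partition of unity on the metric space $\mathcal M$ therefore gives a continuous function $R(\xi)$ satisfying (2.5).

Put $\sigma=\varepsilon/C$. The gradients are uniformly continuous on balls. Hence each point of $(0,1]\times\mathcal M$ has a neighborhood on which (2.6) holds with $R=R(\xi)$ and a constant $\rho\in(0,1]$. Condition (2.6) is preserved when $\rho$ decreases. A second partition of unity gives a continuous function $\rho(\varepsilon,\xi)\in(0,1]$ satisfying it. Set
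$$H(\varepsilon,\xi)=P\big(\xi,\varepsilon/C,\rho(\varepsilon,\xi),R(\xi)\big)\quad(\varepsilon>0),\qquad H(0,\xi)=\xi.$$
By (2.4), $\|H(\varepsilon,\xi)-\xi\|_1\le\varepsilon$, which also gives continuity at $\varepsilon=0$. The other assertions follow from (2.7), with $c_0=36/C$. ∎

*Proof of Theorem 1.2* By compactness, (2.5) holds with one $R$ for all $\xi_t$. Let $L\ge1$ bound the $\beta$-Hölder constants of the gradients on $B(R+12)$. Define $\rho$ and $\sigma$ by
$$16CL\rho^{\beta-\alpha}=\varepsilon,\qquad\sigma=8L\rho^\beta.$$
Then $\rho\le1$, $C\sigma\le1$, and (2.6) holds. Put $\eta_t=P(\xi_t,\sigma,\rho,R)$. Using (2.4) with $j=2$ at distances below $\rho$, and with $j=1$ at the other distances, we get
$$\|\eta_t-\xi_t\|_{1,\alpha}\le2C\sigma\rho^{-\alpha}=\varepsilon.$$
Since $\sigma$ is a constant multiple of $\varepsilon^{\beta/(\beta-\alpha)}$, (2.7) completes the proof. ∎

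## 3 Proof of Theorem 1.3

Put $\delta=10^{-2}$. Consider parameters $t=(p,q,\gamma)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ with $|p|,|q|,|\gamma|\le\delta$. We fix $p=0$ if $\beta=1$, and we fix $\gamma=0$ if $X=\mathcal M_0$. This leaves $k$ parameters.

Let $x_p$ be the minimizer of $|x|^{1+\beta}-\langle p,x\rangle$. It is continuous in $p$, and $|x_p|\le|p|$. The two components of $\xi_t$ are
$$|x|^{1+\beta}+\phi(x/2)\big[-\langle p,x\rangle\pm(\langle q,x-x_p\rangle+\gamma)\big].\tag{3.1}$$
This is a family of class $C^{1,\beta}$. The half-sum of its components is minimized at $x_p$. Hence, if $\gamma=0$, then $x_p$ is a tie minimizer and $\xi_t\in\mathcal M_0$.

Let $\eta_t\in X$ be a family with $\|\eta_t-\xi_t\|_1\le\varepsilon\le10^{-3}$. Write $\eta_t=(u_t+w_t,u_t-w_t)$ and $F_t=u_t+|w_t|$. On $B(1)$,
$$u_t(x)=|x|^{1+\beta}-\langle p,x\rangle+h_t(x),\qquad w_t(x)=\langle q,x-x_p\rangle+\gamma+l_t(x),$$
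where $\|h_t\|_1,\|l_t\|_1\le\varepsilon$. We have $F_t(0)<0.02$, while $F_t(x)\ge|x|(|x|^\beta-\delta)-\varepsilon>0.2$ for $|x|\ge1/2$. So all minimizers lie in $B(1/2)$.

We prove (a) and (b) together. In case (a) put $r=\varepsilon^{1/(\beta-\alpha)}$. In case (b) put $\alpha=\beta$ and $r=0$. In both cases, for $\tau\ge0$,
$$\varepsilon r^\alpha=r^\beta\le\varepsilon,\qquad\tau^{1+\beta}\le\varepsilon\tau^{1+\alpha}\ \Longrightarrow\ \tau\le r.\tag{3.2}$$
Fix a unit vector $e$. Let $s=5r^\beta$ if $X=\mathcal M$, and $s=0$ if $X=\mathcal M_0$.

We claim that there are $t$ and $b\in B(\delta)$, with $b=0$ when $\beta<1$, such that
$$\nabla u_t(b)=0,\qquad\nabla w_t(b)=se,\qquad\text{and }w_t(b)=0\text{ if }X=\mathcal M.\tag{3.3}$$
For $\beta<1$, these are the fixed point equations of the map
$$(p,q,\gamma)\mapsto\big(\nabla h_t(0),\ se-\nabla l_t(0),\ \langle q,x_p\rangle-l_t(0)\big).$$
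For $\beta=1$, they are the fixed point equations of
$$(b,q,\gamma)\mapsto\big(-\nabla h_t(b)/2,\ se-\nabla l_t(b),\ -\langle q,b\rangle-l_t(b)\big).$$
The last coordinate is omitted if $X=\mathcal M_0$. Both maps are continuous on a product of balls of radius $\delta$. Their coordinates have norms at most $\varepsilon$, $6\varepsilon$ and $\delta^2+\varepsilon$, all smaller than $\delta$. Brouwer's theorem proves the claim.

Fix such $t$ and $b$. Let $x$ minimize $F_t$, and put $y=x-b$. Since $b=0$ or $\beta=1$, the first-order Taylor remainder of $|x|^{1+\beta}$ at $b$ equals $|y|^{1+\beta}$. Also $\|h_t\pm l_t\|_{1,\alpha}\le\varepsilon$. Hence, by (3.3),
$$(u_t\pm w_t)(x)\ge(u_t\pm w_t)(b)\pm s\langle e,y\rangle+|y|^{1+\beta}-\varepsilon|y|^{1+\alpha}.$$
Since $s=0$ or $w_t(b)=0$, taking the maximum gives
$$F_t(x)\ge F_t(b)+|y|^{1+\beta}-\varepsilon|y|^{1+\alpha}.$$
By (3.2), $|y|\le r$. Consequently every minimizer $x$ of $F_t$ satisfies
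$$|\nabla u_t(x)|\le(1+\beta)r^\beta+\varepsilon r^\alpha\le3r^\beta,\qquad|\nabla w_t(x)-se|\le r^\beta.\tag{3.4}$$

Some minimizer is a tie minimizer. For $X=\mathcal M_0$ this is an assumption. For $X=\mathcal M$ and $r=0$, the only minimizer is $b$, and $w_t(b)=0$. For $X=\mathcal M$ and $r>0$, (3.4) gives $|\nabla w_t(x)|\ge4r^\beta>|\nabla u_t(x)|$, which forces $w_t(x)=0$ as in (P3). Thus
$$\kappa(\eta_t)\le2(s+r^\beta)\le12r^\beta.$$
This proves (a) and (b).

In case (c), the unique minimizer $x(t)\in B(1/2)$ is continuous in $t$. The map
$$(q,\gamma)\mapsto\big(-\nabla l_t(x(t)),\ -\langle q,x(t)\rangle-l_t(x(t))\big)$$
sends the parameter set into itself. Again we omit the last coordinate if $X=\mathcal M_0$, in which case $w_t(x(t))=0$ automatically. At a fixed point both $w_t$ and $\nabla w_t$ vanish at $x(t)$, so $\eta_t\in G$. Theorem 1.3 is proved. ∎

*Remark 3.1* For $X=\mathcal M$ and $\beta=1$, the number $n+1$ in (b) is minimal among families whose values and $x$-gradients are locally Lipschitz in $(t,x)$. This is the usual dimension count. If $k\le n$, the map
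$$(t,x)\mapsto\big(\nabla f_t,\ \nabla g_t,\ f_t-g_t-\langle\nabla f_t-\nabla g_t,x\rangle\big)\in\mathbb R^{2n+1}$$
has an image of measure zero. Take a small $(a,b,c)$ outside this image. Subtract $\langle a,x\rangle+c$ from $f_t$ and $\langle b,x\rangle$ from $g_t$, cutting these terms off outside a large ball. The new family misses $G$, since equal gradients at a tie minimizer must both vanish. We do not claim that the other numbers of parameters in Theorem 1.3 are minimal.

## 4 Proof of Theorem 1.4

We first approximate by polynomials whose degenerate ties lie on countably many graphs over the parameter space. Then we subtract from all components one function that repels irregular minimizers.

Call $g=(g_1,\dots,g_m)$ *admissible* if
$$g_i(t,x)=Q_i(t,x)+\sum_{j=1}^na_{ij}x_j^N,$$
where $N\ge2$, the $Q_i$ are polynomials of degree less than $N$, and the following condition holds. For any distinct indices $i_0,\dots,i_r$ with $r\ge1$, every $\min\{r,n\}$ columns of the $r\times n$ matrix $E=(a_{i_lj}-a_{i_0j})$ are linearly independent.

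This condition holds for all $(a_{ij})$ outside a proper algebraic set. Hence admissible maps approximate every $C^1$ map in $C^1$, and every $C^2$ map in $C^2$, on any ball.

We use the following consequence of the $C^2$ cell decomposition theorem [2, §4]. A semialgebraic subset of $\mathbb R^k\times\mathbb R^n$ with finite fibers over $\mathbb R^k$ is a finite union of graphs of $C^2$ maps defined on $C^2$ submanifolds of $\mathbb R^k$.

**Lemma 4.1** *Let $g$ be admissible. There are maps $y_l\in C^2(\mathbb R^k,\mathbb R^n)$, $l=1,2,\dots$, with the following property. If the values $g_i(t,x)$, $i\in I$, coincide and the vectors $\nabla_xg_i(t,x)$, $i\in I$, are affinely dependent, then $x=y_l(t)$ for some $l$.*

*Proof* Let $I=\{i_0,\dots,i_r\}$ with $r\ge1$, and put $W=(g_{i_l}-g_{i_0})_{l=1}^r$. The points in question form the algebraic set
$$S_I=\{(t,x):W(t,x)=0,\ \operatorname{rank}D_xW(t,x)<r\}.$$
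Fix $t$ and consider the solutions $x\in\mathbb C^n$ of the same conditions. Suppose that they form an unbounded set, and let $z\ne0$ be a limit of $x/|x|$ along solutions tending to infinity. Dividing $W$ by $|x|^N$ and $D_xW$ by $|x|^{N-1}$, we obtain
$$E(z_1^N,\dots,z_n^N)^{\mathsf T}=0,\qquad\operatorname{rank}\big(E\operatorname{diag}(z_1^{N-1},\dots,z_n^{N-1})\big)<r.$$
By the first relation, the columns of $E$ with $z_j\ne0$ are dependent, so there are more than $\min\{r,n\}$ of them. Then $r<n$ and these columns have rank $r$. This contradicts the second relation.

A bounded algebraic subset of $\mathbb C^n$ is finite, so $S_I$ has finite fibers. It is therefore a finite union of graphs over submanifolds. Each of the corresponding maps extends, near any point of its domain, to a $C^2$ map on $\mathbb R^k$. The graphs of countably many such extensions cover all the sets $S_I$. ∎

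Fix $0<\alpha<1$ and define
$$\psi(t,x)=\sum_{i<j}|g_i(t,x)-g_j(t,x)|^{1+\alpha}+\sum_{l=1}^\infty\varepsilon_l|x-y_l(t)|^{1+\alpha}.\tag{4.1}$$
Here $\varepsilon_l>0$ is so small that the $l$-th term has $C^{1,\alpha}$ norm at most $2^{-l}$ on the ball $B(l)\subset\mathbb R^{k+n}$. Then $\psi$ is locally of class $C^{1,\alpha}$.

**Proposition 4.1** *Let $\tau>0$ and $f_i=g_i-\tau\psi$, $i=1,\dots,m$. Then, for every $t$, all local minimizers of $F(t,\cdot)$ are regular.*

*Proof* Let $x$ be a local minimizer. Put $I=I(t,x)$ and $p_i=\nabla_xf_i(t,x)$, and note that $f_i-f_j=g_i-g_j$. We claim that no vector $v\ne0$ with $\langle p_i,v\rangle\le0$ for all $i\in I$ can exist in either of the following situations:

(A) $x=y_l(t)$ for some $l$;

(B) $\langle p_i-p_j,v\rangle\ne0$ for some $i,j\in I$.

Consider the first-order Taylor remainders of the terms of (4.1) along $x+sv$ as $s\downarrow0$. The terms of the second sum are convex in $x$, so their remainders are nonnegative. A term of the first sum is either smooth near $x$, with remainder $O(s^2)$, or vanishes at $x$ together with its gradient, with nonnegative remainder. Under (A) or (B), one of the remainders is at least $cs^{1+\alpha}$ with $c>0$.

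Hence, for all $i\in I$ and all small $s>0$,
$$f_i(t,x+sv)\le F(t,x)+s\langle p_i,v\rangle+O(s^2)-\tau cs^{1+\alpha}<F(t,x).$$
The inactive functions stay below $F(t,x)$ by continuity. This contradicts local minimality and proves the claim.

Suppose that the $p_i$, $i\in I$, are affinely dependent. Then (A) holds by Lemma 4.1. By the claim and the separation theorem, $0$ is an interior point of $\partial F(t,x)$. This implies (1.2).

Suppose that they are affinely independent. Then the dimension condition in (1.2) holds. If $0\notin\operatorname{ri}\partial F(t,x)$, there is $v$ such that all the numbers $\langle p_i,v\rangle$, $i\in I$, are nonpositive and one is negative. Since $0\in\partial F(t,x)$, another one is zero. Thus (B) holds, contrary to the claim. ∎

*Proof of Theorem 1.4* Let $f\in\mathcal F$ and let $K$ be compact. Take $\chi\in C_c^\infty(\mathbb R^{k+n})$ equal to $1$ near $K$, and put
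$$\tilde f_i=f_i+\chi\,(g_i-\tau\psi-f_i).\tag{4.2}$$
By Proposition 4.1, all local minimizers for $\tilde f$ with $(t,x)\in K$ are regular. Choose first an admissible $g$ close to $f$ on a ball containing the support of $\chi$, and then a small $\tau$. This makes $\|\tilde f-f\|_1$ arbitrarily small. If $f\in C^2$, we can make $\|\tilde f-f\|_{1,\alpha}$ arbitrarily small in the same way. The second assertion is proved.

Let $I$ be a nonempty set of indices, $y\in\mathbb Q^n$, and $j\ge1$ an integer. Let $\mathcal B(I,y,j)$ consist of those $f$ for which there are $|t|\le j$ and $x\in B(y,1/j)$ such that:

- $x$ minimizes $F(t,\cdot)$ on $B(y,2/j)$ and is not regular;
- $f_i(t,x)=F(t,x)$ for $i\in I$, and $f_i(t,x)\le F(t,x)-1/j$ for $i\notin I$.

The union of these countably many sets consists exactly of the maps that have an irregular local minimizer. By (4.2), each set has empty interior.

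Each set is also closed. Given a convergent sequence in $\mathcal B(I,y,j)$, pass to a subsequence along which the points $(t,x)$ converge. All the conditions except irregularity clearly pass to the limit. Suppose that the limit point is regular. If $|I|>n$, then $0$ is interior to the convex hull of the active gradients, and this persists nearby. If $|I|\le n$, the active gradients span a simplex whose proper faces avoid $0$, and this also persists nearby. Since $0\in\partial F$ at every local minimizer, in both cases the late terms of the sequence are regular, a contradiction.

Baire's theorem completes the proof. ∎

## 5 Proof of Theorem 1.5

We use Lebesgue's covering theorem [6, Chap. IV]. It states that if finitely many closed sets cover $[-1,1]^k$ and none of them meets two opposite faces, then some point belongs to at least $k+1$ of them.

For a set of indices $I$, let $T_I$ be the set of $t\in[-1,1]^k$ for which $\max_ig_i(t,\cdot)$ has a global minimizer with active set exactly $I$. These sets cover the cube.

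They are closed. Indeed, the minimizers are uniformly bounded. A limit of minimizers with active set $I$ is a minimizer whose active set contains $I$, and at which $0\in\operatorname{conv}\{\nabla_xg_i:i\in I\}$. Since this minimizer is regular and $m\le n+1$, its active set equals $I$.

Put $\varepsilon=(8k)^{-1}$. Let $x$ be a global minimizer for a parameter $t$ in the cube, and set $\ell=\max_ig_i(t,x)-|x|^2$. There are multipliers $\lambda_i\ge0$, vanishing for inactive indices, with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\nabla_xg_i(t,x)=0$. Hence
$$|x_i+\lambda_i/2|\le\varepsilon/2,\qquad i=1,\dots,k.\tag{5.1}$$
Put $\Lambda=\lambda_1+\dots+\lambda_k\le1$. Since $\ell=\sum_i\lambda_i(g_i(t,x)-|x|^2)$ and $\ell\ge g_m(t,x)-|x|^2$, we get
$$-\varepsilon\le\ell\le\sum_{i=1}^k\lambda_i\Big(1-\frac{\lambda_i}2\Big)+2\varepsilon\le\Lambda-\frac{\Lambda^2}{2k}+2\varepsilon\le1-2\varepsilon.\tag{5.2}$$

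If $t_i=-1$, then (5.1) and (5.2) give $g_i(t,x)-|x|^2\le-1+2\varepsilon<\ell$, so $i$ is inactive. If $t_i=1$ and $i$ were inactive, then $\lambda_i=0$ and
$$\ell>g_i(t,x)-|x|^2\ge1-2\varepsilon,$$
contrary to (5.2). Thus no $T_I$ meets two opposite faces.

By Lebesgue's theorem, some $t$ belongs to $k+1$ of the sets $T_I$. The corresponding minimizers have different active sets and are therefore distinct. Theorem 1.5 is proved. ∎
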